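# Error Bounds of Optimal Order for SQP Merit Functions of Nonconvex Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a convex program with weak sharp minima, the value $\varphi$ of the SQP subproblem is known to give a local error bound with exponent $1/2$. We remove convexity, and at the same time raise the exponent, for programs defined by polynomials of degree at most $d$ in $n$ variables. No constraint qualification is used. On bounded sets of feasible points near a set of weak sharp minima, the bound holds with exponent $\frac12+\frac1{2(N-1)}$, where $N\le 2^{n-1}d^n$ is explicit. Near an isolated sharp minimum it holds with exponent $1$ and a constant depending only on $n$, $d$ and the sharpness modulus. Without sharpness it holds with exponent $\frac1{2(N-1)}$. For each fixed $n\ge2$, all three results have the optimal order in $d$.

**Mathematics Subject Classification:** 90C30, 90C23, 90C55, 14P10

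**Keywords:** SQP subproblem; Merit function; Error bound; Weak sharp minima; Łojasiewicz inequality

## 1 Introduction

Let $f,c_1,\dots,c_m:\mathbb R^n\to\mathbb R$ be continuously differentiable. This paper concerns the problem

$$(CP)\qquad \min\{f(x):x\in S\},\qquad S=\{x\mid c_i(x)\le0,\ i=1,\dots,m\}.$$

Its solution set $S^*$ is assumed nonempty, and $f^*$ is its optimal value. At $x\in S$, an SQP method chooses a symmetric positive definite matrix $B$ and solves

$$\varphi(x,B)=\max_{y\in S(x)}\Big\{\langle\nabla f(x),x-y\rangle-\tfrac12\langle B(y-x),y-x\rangle\Big\},$$

where

$$S(x)=\{y\mid c_i(x)+\langle\nabla c_i(x),y-x\rangle\le0,\ i=1,\dots,m\}.$$

The value $\varphi$ is the merit function; see [1, 2]. Deleting inactive constraints from $S(x)$ can only increase it, so our error bounds also hold for the merit functions of the reduced subproblems. The standing assumption on the matrices is

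**(A)** $B$ is symmetric positive definite and $\|B\|\le\lambda_{\max}$.

All estimates are uniform over such matrices.

Following Burke and Ferris [3], $S^*$ is a set of weak sharp minima if, for some $\alpha>0$,

$$(WS)\qquad f(x)-f^*\ge\alpha\operatorname{dist}(x,S^*)\quad\text{for all }x\in S.$$

Our starting point is [1, Theorem 4.1]. It assumes (WS), convexity of $f$ and all $c_i$, and uniformly positive definite and bounded matrices. For feasible $x$ within distance $\rho$ of $S^*$, it gives

$$\alpha\operatorname{dist}(x,S^*)\le\gamma_1\varphi(x,B)^{1/2}+\gamma\varphi(x,B).\tag{1.1}$$

In that convex setting an elementary argument raises the exponent to $1$ (Theorem 4.1). The nonconvex case is much harder. The polyhedron $S(x)$ need not contain $S^*$, the multipliers may be unbounded, and $\varphi$ may be discontinuous. For $C^\infty$ data there may be no Hölder bound at all (Example 4.4).

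We treat arbitrary polynomial data of degree at most $d$, where $d\ge2$. Put

$$N_k=\binom{n-1}{k}d^{k+1}(d-1)^{n-1-k}\quad(0\le k<n),\qquad N_k=0\quad(k\ge n),$$

$$N=\max_{0\le k\le m}N_k,\qquad \tau=\frac12+\frac1{2(N-1)},\qquad \kappa=\binom{n-1+\min\{m,n\}}{n-1}d(d+2)^{n-1}.\tag{1.2}$$

Thus $2\le N\le2^{n-1}d^n$ for every $m$. On bounded sets of feasible points sufficiently near $S^*$, we prove the following.

1. Under (WS), $\alpha\operatorname{dist}(x,S^*)\le\gamma\varphi^{\tau}$. For $n\ge2$, the number $N$ in $\tau$ cannot in general be replaced by one smaller than $\lfloor d/2\rfloor d^{n-1}$.
2. Without (WS), $\operatorname{dist}(x,S^*)\le\gamma\varphi^{1/(2N-2)}$. Here $N$ cannot in general be replaced by a number smaller than $d^n$, so the exponent is exactly optimal for $n\le2$.
3. Under (WS), near an isolated solution, $\alpha\operatorname{dist}(x,S^*)\le\kappa'\varphi$ for any $\kappa'>\kappa$. No constant smaller than $d^n/2$ works in general.

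In particular, for fixed $n\ge 2$ the best exponent under (WS) is $\frac12+\Theta(d^{-n})$. The exponent $1/2$ of (1.1) can be improved for every polynomial program, but no larger exponent works for all of them. We do not determine the optimal factor depending on $n$.

Several lines of earlier work are close to this one. Wang, Zhang and Zhao [4] obtained error bounds from trust region subproblems. Drusvyatskiy and Lewis [5] related step length bounds to quadratic growth. Bolte and Pauwels [6] studied SQP methods for tame programs, and Dinh and Pham [7] found explicit exponents for regularized gap functions of polynomial variational inequalities. Both [6] and [7] use qualification conditions.

For polynomial inequality systems, the numbers $N_k$ appear in Kollár's bound [8] for isolated solutions. D'Acunto and Kurdyka [9] proved the unconstrained gradient inequality with $d(3d-3)^{n-1}$ in the role of $N$. Nonisolated solution sets were treated by Li, Mordukhovich and Pham [10], with order exponential in $n+m$, and by Basu and Mohammad-Nezhad [11], with order $d^{O(n^2)}$. Yi, Li and Pong [12] recently obtained the order $d^{\min\{m,n\}}$ for convex systems. Such growth estimates alone do not determine the size of $\varphi$, since a redundant constraint can make $\varphi$ much smaller while changing neither $f$ nor $S$.

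Our main tool is Theorem 3.1, a gradient inequality for the Lagrangian. It has an explicit exponent, is linear in the complementarity residual, and is uniform over all multipliers. Its proof borrows several ideas. Reading Łojasiewicz exponents from divisors of a normalized blow-up goes back to Lejeune-Jalabert and Teissier [13], and was combined with degree bounds by Ein and Lazarsfeld [14]. Varieties of logarithmic differentials similar to ours were studied by Kashiwara and Kawai [15]. The final count of points is the one in [8].

Section 2 fixes notation and lists the facts we quote. Section 3 proves the inequalities for the merit function. Section 4 contains the error bounds and the examples, and Section 5 applies them to feasible sequences.

## 2 Definitions and Symbols

We call $(CP)$ a *polynomial program* if $f$ and all $c_i$ are polynomials of degree at most $d$, with $d\ge2$. Write

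$$U(S^*,\rho)=\{x\in S\mid \operatorname{dist}(x,S^*)\le\rho\},$$

$$u(x,\lambda)=\nabla f(x)+\sum_i\lambda_i\nabla c_i(x),\qquad w(x,\lambda)=\sum_i|\lambda_ic_i(x)|.$$

A point $x\in S$ is a K–T point if $u(x,\lambda)=0$ and $w(x,\lambda)=0$ for some $\lambda\ge0$. We call $\bar x$ an *asymptotic K–T point* if there are $x^\nu\in S$ with $x^\nu\to\bar x$ and $\varphi(x^\nu,\lambda_{\max}I)\to0$. By Lemma 3.1 below, this is the complementary approximate K–T condition of [17] along feasible points.

Varieties are complex and affine. "Near" refers to the Euclidean topology, and "general" means outside a proper algebraic subset. Let $Z$ be an irreducible variety and $Z^\circ$ a nonempty Zariski open subset. An *arc at* $q\in Z$ is a real analytic map $\gamma:[0,\varepsilon)\to Z$ with $\gamma(0)=q$ and $\gamma(t)\in Z^\circ$ for $t>0$. Along an arc, a regular function $g$ becomes a power series in $t$. If this series is nonzero, then $tg'/g$ tends to its order, denoted $\operatorname{ord}g$.

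We use four standard facts.

**(F1)** There is an arc at every $q\in Z$. If $g$ is regular on $Z^\circ$ and stays bounded as $t\downarrow0$ along every arc at $q$, then $g$ is bounded near $q$. This is the curve selection lemma [18, §3], applied to $Z^\circ$ and to the graph of $1/g$.

**(F2)** The normalization map of $Z$ is finite, and is an isomorphism over the smooth points. A normal variety is smooth at a general point of each divisor. For a rational function on a normal variety, the following are equivalent: it is regular at $q$; it is bounded near $q$; it has no polar divisor through $q$. See [19].

**(F3)** Let $\Phi:Z\to\mathbb C^r$ be regular. If $\dim Z\ge r$ and $\Phi^{-1}(0)$ has an isolated point, then $\dim Z=r$ and $\Phi(Z)$ contains a neighborhood of $0$. If $\dim Z=r$ and $\Phi$ is dominant, a general fiber has $[\mathbb C(Z):\mathbb C(\Phi)]$ points, all in $Z^\circ$. See [19].

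**(F4)** Consider $n+k$ polynomial equations in $(x,\lambda)\in\mathbb C^n\times\mathbb C^k$. Suppose the $j$-th has degree at most $p_j$ in $x$ and at most $q_j$ in $\lambda$. Then the number of isolated solutions is at most the coefficient of $s^nt^k$ in $\prod_j(p_js+q_jt)$. This is the multihomogeneous Bézout bound [20].

## 3 Properties of the Merit Functions

We first express $\varphi$ through the residuals $u$ and $w$.

**Lemma 3.1.** For $x\in S$,

$$\varphi(x,B)=\min_{\lambda\ge0}\Big\{\tfrac12\langle B^{-1}u(x,\lambda),u(x,\lambda)\rangle+w(x,\lambda)\Big\}.\tag{3.1}$$

In particular, some $\lambda\ge0$ satisfies

$$\|u(x,\lambda)\|^2\le2\lambda_{\max}\varphi(x,B),\qquad w(x,\lambda)\le\varphi(x,B).\tag{3.2}$$

*Proof.* The subproblem is a feasible, strictly concave quadratic program, so strong duality holds and the dual is attained. With $p=y-x$, its Lagrangian is $-\langle u,p\rangle-\frac12\langle Bp,p\rangle-\sum_i\lambda_ic_i(x)$. Maximizing over $p$ and using $c_i(x)\le0$ gives (3.1). Assumption (A) then gives (3.2). ∎

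No bound on the multiplier in (3.2) is available. The next inequality must therefore hold for all $\lambda$ at once. We prove it over $\mathbb C$.

**Theorem 3.1.** Let $h,c_1,\dots,c_m$ be complex polynomials in $n$ variables of degree at most $d$, where $d\ge2$, and let $h(\bar x)=0$. There are $C>0$ and a neighborhood $V$ of $\bar x$ such that, for all $x\in V$ and $\lambda\in\mathbb C^m$,

$$|h(x)|\le C\Big(\Big\|\nabla h(x)+\sum_i\lambda_i\nabla c_i(x)\Big\|^{N/(N-1)}+\sum_i|\lambda_ic_i(x)|\Big).\tag{3.3}$$

*Proof.* Keep $N$ fixed. We use induction on the number $k\in\{0,\dots,m\}$ of polynomials $c_i$, proving the assertion at every zero of $h$. The argument also covers $k=0$, where no induction hypothesis is needed. We may assume that no $c_i$ is the zero polynomial. Write $u=\nabla h+\sum_{i\le k}\lambda_i\nabla c_i$.

*Step 1. A variety containing the limit of a bad sequence.*

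If the assertion fails, there are points $(x^\nu,\lambda^\nu)$ with $x^\nu\to\bar x$ at which

$$\|u\|^{N/(N-1)}+\sum_i|\lambda_ic_i|<|h|/\nu.\tag{3.4}$$

Then $h$ is nonconstant, so $u\not\equiv0$. Perturb the points slightly, pass to a subsequence, and permute the coordinates. We may then assume that $|u_1|=\max_j|u_j|$ at these points, and that they lie in

$$\Omega=\{(x,\lambda)\in\mathbb C^{n+k}\mid hu_1c_1\cdots c_k\ne0\}.$$

On $\Omega$ define

$$z_j=u_j/u_1\quad(2\le j\le n),\qquad v_i=\lambda_ic_i/h\quad(1\le i\le k).$$

Let $Y$ be the Zariski closure of the image of $\Omega$ under $(x,z,v,u_1)$. Since $\lambda_i=v_ih/c_i$, this map is an isomorphism of $\Omega$ onto $Y\cap\{hu_1c_1\cdots c_k\ne0\}$.

Let $X$ be the normalization of $Y$. It is irreducible of dimension $n+k$. The functions $x,z,v,u_1$ are regular on $X$ and together define a finite map. We identify $\Omega$ with $X^\circ=X\cap\{hu_1c_1\cdots c_k\neq0\}$.

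Call a point of $X$ *special* if $h$, $u_1$ and $v$ vanish there. Call an irreducible component of $\{u_1=0\}$ a *special divisor* if it contains a special point. Finite maps are proper, so by (3.4) a subsequence of $(x^\nu,\lambda^\nu)$ converges in $X$ to a special point $p_0$.

For a special divisor $E$, let $a$ and $b$ be the orders of $u_1$ and $h$ along $E$. We shall prove that

$$a/b\le1-1/N.\tag{3.5}$$

Then $h^{N-1}/u_1^N$ has no polar divisor through $p_0$, so it is bounded near $p_0$ by (F2). This contradicts (3.4). It therefore suffices to prove (3.5).

Put $\omega=dx_1+\sum_{j\ge2}z_j\,dx_j$. The definition of $u$ gives, on $\Omega$,

$$\frac{u_1}{h}\,\omega=\frac{dh}h+\sum_iv_i\frac{dc_i}{c_i}.\tag{3.6}$$

Hence every arc $\gamma$ at a point $q$ satisfies

$$\lim_{t\downarrow0}\frac{u_1}h\,t\,\omega(\gamma'(t))=\operatorname{ord}h+\sum_iv_i(q)\operatorname{ord}c_i.\tag{3.7}$$

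*Step 2. The structure of a special divisor $E$.*

At a special point the right side of (3.7) is $\operatorname{ord}h\ge1$, while $t\,\omega(\gamma')\to0$. So $h/u_1\to0$ along every arc there. By (F1) and (F2), $h/u_1$ is regular at that point. Thus $b\ge a\ge1$.

Let $r_i$ be the order of $c_i$ along $E$, and put $\ell=b+\sum_ir_iv_i$. Since $\ell=b$ at a special point, $\ell$ is nonzero at a general point of $E$. Near such a point let $t$ be a local equation of $E$. The functions $u_1,h,c_i$ equal $t^a,t^b,t^{r_i}$ times units, so (3.6) becomes

$$\omega=t^{b-a}\cdot(\text{unit})\cdot\Big(\ell\,\frac{dt}t+\eta\Big),$$

with $\eta$ a holomorphic form. Because $\omega$ is holomorphic, $b\ge a+1$. The same formula then shows that $\omega$ restricts to zero on $E$.

We now work in the function field $\mathbb C(E)$. Choose $J\subset\{2,\dots,n\}$ so that $x_J=(x_j)_{j\in J}$ is a transcendence basis of the subfield generated by $x_2,\dots,x_n$. Put $J'=\{2,\dots,n\}\setminus J$, and let $L$ be the algebraic closure of $\mathbb C(x_J)$ in $\mathbb C(E)$.

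Since $\omega|_E=0$, the differential $dx_1$ lies in the span of the $dx_j$, $j\in J$. Hence $x_1\in L$. For every $l$ we can therefore write $dx_l=\sum_{j\in J}g_{lj}\,dx_j$ with $g_{lj}\in L$. Comparing coefficients in $\omega|_E=0$ gives

$$z_j=-g_{1j}-\sum_{l\in J'}z_lg_{lj}\qquad(j\in J).$$

Thus, on $E$, all coordinates of $(x,z)$ are algebraic over the $n-1$ functions

$$y=(x_J,z_{J'}).$$

(These are the usual mixed coordinates on a Legendrian variety.) The map $(x,z,v)$ is finite on $E$, and $\dim E=n-1+k$. So $(y,v)$ is a transcendence basis of $\mathbb C(E)$, and the closure $A_E$ of $(x,z)(E)$ has dimension $n-1$. Let $A$ be the union of the sets $A_E$ over the finitely many special divisors.

*Step 3. A slice on which the ratio of orders is constant.*

Suppose that some special divisor $E$ has $a/b>1-1/N$, and take $y$ as in Step 2. Choose a general point $e\in E$ and put $y^0=y(e)$. Then $A\cap\{y=y^0\}$ is finite, $\ell(e)\ne0$, and $(y,v,t)$ are local coordinates on $X$ at $e$.

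Let $T$ be the normalization of the irreducible component of $\{y=y^0\}\subset X$ through $e$. It has dimension $k+1$ and local coordinates $(v,t)$ at $e$. Pull all functions back to $T$, and take arcs relative to $T^\circ=\{hu_1c_1\cdots c_k\ne0\}$. Formula (3.7) holds for these arcs too.

Let $F$ be the component of $\{u_1=0\}\subset T$ through $e$. It has dimension $k$ and maps into $E$, so $h=0$ on $F$. On $F$ the pair $(x,z)$ takes values in the finite set $A\cap\{y=y^0\}$, so it equals a constant $(x^0,z^0)$. Hence $v:F\to\mathbb C^k$ is finite, and therefore surjective. Choose $p\in F$ with $v(p)=0$.

The functions $x_J$ and $z_{J'}$ are constant on $T$. Thus $\omega=d\xi$ on $T$, where

$$\xi=x_1-x_1^0+\sum_{l\in J'}z_l^0(x_l-x_l^0).$$

Note that $\xi=0$ on $F$. Put $\psi=u_1\xi/h$. Along any arc at $p$, (3.7) shows that $\xi\not\equiv0$ and that

$$\psi\to\operatorname{ord}h/\operatorname{ord}\xi.$$

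By (F1) and (F2), $\psi$ is regular at $p$. So this limit equals $\psi(p)$ for every arc at $p$.

To compute $\psi(p)$, apply (3.7) to the $t$-coordinate lines at points of $F$ near $e$. On these lines $(u_1/h)\,t\xi'\to\ell\ne0$. Hence $\operatorname{ord}\xi=b-a$ and $\psi\to\ell/(b-a)$. Since $F$ is irreducible, $\psi|_F=\ell/(b-a)$ as rational functions. Therefore $\psi(p)=b/(b-a)$.

Every arc at $p$ now satisfies

$$\operatorname{ord}u_1=\operatorname{ord}h-\operatorname{ord}\xi=(a/b)\operatorname{ord}h.$$

Applying (F1) to $u_1^b/h^a$ and to its reciprocal, we obtain

$$C^{-1}|h|^{a/b}\le|u_1|\le C|h|^{a/b}\quad\text{near $p$ in $T$}.\tag{3.8}$$

*Step 4. The constraints can be made to vanish one at a time.*

Fix $i\le k$. Apply the induction hypothesis at $x^0$ with $c_i$ omitted. On $T^\circ$ near $p$ it gives

$$|h|\le C\Big(\|u-\lambda_i\nabla c_i\|^{N/(N-1)}+|h|\sum_{j\ne i}|v_j|\Big).$$

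The last term can be absorbed on the left, because $v(p)=0$. Since $z$ is bounded near $p$, (3.8) yields

$$|h|^{1-1/N}\le C'\big(|h|^{a/b}+|\lambda_i|\big).$$

As $a/b>1-1/N$ and $h(p)=0$, it follows that $|\lambda_i|\ge|h|$ on $T^\circ$ near $p$. By $c_i=v_ih/\lambda_i$ and continuity,

$$|c_i|\le|v_i|\quad\text{near $p$ in $T$}.\tag{3.9}$$

Next, $p$ is an isolated zero of $(v,h)$ on $T$. Indeed, by (3.8) any nearby zero has $u_1=0$, so it maps to a special point of $X$. Its pair $(x,z)$ then belongs to the finite set $A\cap\{y=y^0\}$. Since $(x,z,v,u_1)$ is a finite map on $T$, there are only finitely many such zeros.

Put $T_0=T$. For $i=1,\dots,k$, let $T_i$ be an irreducible component through $p$ of $T_{i-1}\cap\{v_i=0\}$. Then $\dim T_i\ge k+1-i$. By (F3), equality holds, and the image of $T_i$ under $(v_{i+1},\dots,v_k,h)$ contains a neighborhood of $0$. In particular, $T_k$ is a curve on which $h\not\equiv0$. We claim that

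$$c_i\equiv0\ \text{on }T_i,\qquad c_i\not\equiv0\ \text{on }T_{i-1}\qquad(1\le i\le k).\tag{3.10}$$

The first statement follows from (3.9) and irreducibility. For the second, choose $q\in T_{i-1}$ such that $h(q)\ne0$ and $v_i(q),\dots,v_k(q)$ are real and positive. Take any arc in $T$ at $q$. The left side of (3.7) is zero and $\operatorname{ord}h=0$, so

$$\sum_{j\ge i}v_j(q)\operatorname{ord}c_j=0.$$

All terms are nonnegative. Hence $\operatorname{ord}c_i=0$, that is, $c_i(q)\ne0$.

*Step 5. The degree count.*

We claim that there is a nonzero polynomial $P(C_1,\dots,C_k,H,U)$ with

$$P(c_1,\dots,c_k,h,u_1)=0\ \text{on }T,\qquad \deg_UP\le N_k.$$

If $c_1,\dots,c_k,h$ are algebraically dependent on $T$, take $P$ independent of $U$. This always applies when $k\ge n$, because these functions depend only on $x$.

Otherwise $k<n$. Let $D=[\mathbb C(T):\mathbb C(c,h)]$. A dense Zariski open subset of $T$ is isomorphic to an open subset of $\Omega\cap\{y=y^0\}$. By (F3), for general $\beta$ we obtain $D$ isolated solutions $(x,\lambda)$ of

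$$h=\beta_0,\qquad c_i=\beta_i\ \ (i\le k),\qquad x_j=x_j^0\ \ (j\in J),\qquad u_l=z_l^0u_1\ \ (l\in J').$$

The first $k+1$ equations have bidegree at most $(d,0)$, and the other $n-1$ have bidegree at most $(d-1,1)$. By (F4), $D\le N_k$. Clearing denominators in the minimal polynomial of $u_1$ over $\mathbb C(c,h)$ gives $P$.

Divide $P$ by the largest power of $C_1$ that divides it, and then set $C_1=0$. By (3.10) and irreducibility, the result is a nonzero polynomial relation on $T_1$. Repeat with $C_2,\dots,C_k$. We reach a nonzero polynomial $Q(H,U)$ with $\deg_UQ\le N$ and $Q(h,u_1)=0$ on $T_k$.

On a branch of the curve $T_k$ at $p$, (3.8) gives $\operatorname{ord}u_1=(a/b)\operatorname{ord}h$, where $0<\operatorname{ord}h<\infty$. Two distinct monomials of $Q$ must have the same order on this branch. Their degrees in $U$ differ by some $j$ with $1\le j\le N$, and $ja/b$ is an integer. Since $a<b$, we get $a/b\le1-1/j\le1-1/N$. This contradicts the choice of $E$ and proves (3.5). ∎

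**Corollary 3.1.** Let $(CP)$ be a polynomial program and $\bar x\in S$. There is $C>0$ such that, for all $x\in S$ near $\bar x$,

$$|f(x)-f(\bar x)|\le C\varphi(x,B)^\tau.$$

*Proof.* Theorem 3.1 with $h=f-f(\bar x)$, together with (3.2), gives $|h|\le C(\varphi^\tau+\varphi)$. If $\varphi\le1$, then $\varphi\le\varphi^\tau$ because $\tau\le1$. If $\varphi>1$, use the local boundedness of $h$. ∎

The next result is a constrained, quantitative counterpart of the Bochnak–Łojasiewicz inequality [16]. Its constant does not depend on the coefficients.

**Theorem 3.2.** Let $(CP)$ be a polynomial program and $h=f-f(\bar x)$. Suppose that $x^\nu\to\bar x$, $h(x^\nu)\ne0$, $\lambda^\nu\ge0$, and

$$\|x^\nu-\bar x\|\,\|u(x^\nu,\lambda^\nu)\|\big/|h(x^\nu)|\to0.$$

Then $\liminf_\nu w(x^\nu,\lambda^\nu)/|h(x^\nu)|\ge1/\kappa$.

*Proof.* Take $\bar x=0$. Suppose that, along a subsequence, $w/|h|$ has a limit smaller than $1/\kappa$. Replace $\lambda^\nu$ by a basic optimal solution of the linear program

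$$\min\{w(x^\nu,\lambda)\mid\lambda\ge0,\ u(x^\nu,\lambda)=u(x^\nu,\lambda^\nu)\}.$$

After passing to a subsequence and relabeling, its support is $\{1,\dots,k\}$ with $k\le\min\{m,n\}$, and $c_1,\dots,c_k$ are nonzero polynomials. As before, we may assume that $|x_1^\nu|=\max_j|x_j^\nu|$ and that the points lie in

$$\Omega=\{x_1hc_1\cdots c_k\ne0\}\subset\mathbb C^{n+k}.$$

Consider the functions

$$x_1,\qquad s_j=x_j/x_1\ \ (j\ge2),\qquad\zeta_j=x_1u_j/h\ \ (j\ge1),\qquad v_i=\lambda_ic_i/h.$$

They identify $\Omega$ with an open subset of an irreducible variety $Y$ of dimension $n+k$. A subsequence of our points converges to some $p\in Y$ with

$$x_1(p)=0,\qquad\zeta(p)=0,\qquad\sum_i|v_i(p)|<1/\kappa.$$

Cut $Y$ by $n+k-1$ general affine hyperplanes through $p$. The section is a curve through $p$ that meets $Y\setminus\Omega$ in finitely many points. Parametrize one of its branches at $p$ injectively by a complex variable $t$. Along this branch,

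$$\frac{th'}h+\sum_iv_i\frac{tc_i'}{c_i}=\sum_j\zeta_j\frac{tx_j'}{x_1}.$$

The right side tends to zero, because $\operatorname{ord}x_j\ge\operatorname{ord}x_1$. Hence

$$1\le\operatorname{ord}h\le\sum_i|v_i(p)|\operatorname{ord}c_i.\tag{3.11}$$

Suppose $\operatorname{ord}c_i\ge1$. For small $\varepsilon\ne0$, the equation $c_i=\varepsilon$ has $\operatorname{ord}c_i$ distinct solutions on the branch. They are isolated solutions in $\Omega$ of this equation together with the hyperplane equations. After multiplication by $x_1h$, each hyperplane equation has bidegree at most $(d+2,1)$. By (F4),

$$\operatorname{ord}c_i\le\binom{n+k-1}{n-1}d(d+2)^{n-1}\le\kappa.$$

So the right side of (3.11) is smaller than $1$, a contradiction. ∎

## 4 Error Bound

We begin with the setting of [1], where the data need not be polynomial. The proof is the standard segment argument (compare [21]), and is included for comparison with the nonconvex case.

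**Theorem 4.1.** Suppose that the $c_i$ are convex, $f$ is convex on $S$, and (WS) holds. Then, for every $\rho>0$ and $x\in U(S^*,\rho)$,

$$\alpha\operatorname{dist}(x,S^*)\le2\max\{1,\lambda_{\max}\rho/\alpha\}\,\varphi(x,B).$$

*Proof.* Let $x^*$ be the solution nearest to $x$, and assume $\delta=\|x-x^*\|>0$. For $t\in[0,1]$, the point $x+t(x^*-x)$ lies in $S\subset S(x)$. Also $\langle\nabla f(x),x-x^*\rangle\ge f(x)-f^*\ge\alpha\delta$. Therefore

$$\varphi(x,B)\ge t\alpha\delta-\tfrac12\lambda_{\max}t^2\delta^2.$$

The choice $t=\min\{1,\alpha/(\lambda_{\max}\delta)\}$ gives $\varphi(x,B)\ge t\alpha\delta/2$, as required. ∎

The following is our main result.

**Theorem 4.2.** Let $(CP)$ be a polynomial program, let $K\subset S$ be compact, and let $N$ be given by (1.2). There are $\rho,\gamma>0$ such that the following hold for all $x\in K\cap U(S^*,\rho)$.

1) If (WS) holds, then

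$$\alpha\operatorname{dist}(x,S^*)\le\gamma\,\varphi(x,B)^{\frac12+\frac1{2(N-1)}}.\tag{4.1}$$

2) Whether or not (WS) holds,

$$\operatorname{dist}(x,S^*)\le\gamma\,\varphi(x,B)^{\frac1{2(N-1)}}.\tag{4.2}$$

If every asymptotic K–T point in $K$ is optimal, both statements hold on all of $K$ for a suitable $\gamma$.

*Proof.* Fix $\bar x\in S^*$. Corollary 3.1 and (WS) give (4.1) near $\bar x$.

For (4.2) we first derive a growth estimate from Theorem 3.1 by a familiar variational argument (compare [10]). Put $g_0=f-f^*$, $g_i=c_i$, and $R=\max\{0,g_0,\dots,g_m\}$. Then $S^*=\{R=0\}$.

Let $y$ be near $\bar x$ with $R(y)>0$. Every index $j$ with $g_j(y)=R(y)$ then satisfies $g_j(\bar x)=0$. Let $\zeta=\sum_i\mu_i\nabla g_i(y)$ be a convex combination over these indices, and let $j$ be one of them. Then

$$\zeta=\nabla g_j(y)+\sum_{i\ne j}\mu_i\nabla(g_i-g_j)(y),\qquad\mu_i\,(g_i-g_j)(y)=0.$$

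Apply Theorem 3.1 to $h=g_j$ and the $m$ polynomials $g_i-g_j$. There are finitely many choices of $j$, so for some $C_1>0$,

$$R(y)^{1-1/N}\le C_1\|\zeta\|.\tag{4.3}$$

Given $x$ near $\bar x$, let $y$ minimize $R(\cdot)^{1/N}+\varepsilon\|\cdot-x\|$ over $\mathbb R^n$, where $\varepsilon=1/(2NC_1)$. Then $\varepsilon\|y-x\|\le R(x)^{1/N}$, so $y$ is also near $\bar x$. If $R(y)>0$, the first order optimality condition gives a convex combination $\zeta$ as above with

$$\|\zeta\|\le N\varepsilon R(y)^{1-1/N}.$$

This contradicts (4.3). Hence $y\in S^*$ and $\operatorname{dist}(x,S^*)\le R(x)^{1/N}/\varepsilon$. On $S$ we have $R=f-f^*$. Since $\tau/N=1/(2N-2)$, Corollary 3.1 gives (4.2) near $\bar x$.

Cover $K\cap S^*$ by finitely many open neighborhoods on which the estimates hold, and let $W$ be their union. The compact set $K\setminus W$ is disjoint from the closed set $S^*$. So $K\cap U(S^*,\rho)\subset W$ for small $\rho$.

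Under the last hypothesis of the theorem, $K\setminus W$ contains no asymptotic K–T point. By compactness, $\varphi(x,B)\ge\varphi(x,\lambda_{\max}I)$ is then bounded away from zero on $K\setminus W$. Enlarging $\gamma$ completes the proof. ∎

Some restriction on $\rho$ is necessary without convexity. Minimize $x\in\mathbb R$ subject to $-x-1\le0$ and $-x^2\le0$. Then $S^*=\{-1\}$ and (WS) holds, but (3.1) gives $\varphi(x,B)\le x/2$ for $x>0$.

**Theorem 4.3.** Let $(CP)$ be a polynomial program satisfying (WS), and let $\bar x$ be an isolated point of $S^*$. For every $\kappa'>\kappa$ there is a neighborhood of $\bar x$ in which all feasible $x$ satisfy

$$\alpha\operatorname{dist}(x,S^*)\le f(x)-f^*\le\kappa'\varphi(x,B).$$

*Proof.* Only the second inequality needs proof. If it fails, there are feasible $x^\nu\to\bar x$ and matrices $B_\nu$ with

$$h_\nu:=f(x^\nu)-f^*>\kappa'\varphi(x^\nu,B_\nu).$$

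Choose $\lambda^\nu$ as in (3.2). Then $u(x^\nu,\lambda^\nu)\to0$ and $w(x^\nu,\lambda^\nu)/h_\nu<1/\kappa'$. Since $\bar x$ is isolated, (WS) gives $\|x^\nu-\bar x\|\le h_\nu/\alpha$ for large $\nu$. This contradicts Theorem 3.2. ∎

The next three examples show that these results have the right order in $d$. They adapt the chain of powers in [8, Example 1]. In all examples $B=\lambda_{\max}I$.

**Example 4.1** (the exponent in (4.1)). Let $n\ge2$, $r=\lfloor d/2\rfloor$ and $M=rd^{n-1}$. Put $g=x_n-x_{n-1}^r$ and $f=g+x_n^d$. Minimize $f$ subject to

$$-f\le0,\quad-x_1\le0,\quad-x_n\le0,\quad x_i^d-x_{i+1}\le0\ \ (1\le i\le n-2),\quad-g^2\le0.$$

All degrees are at most $d$, the origin is a solution, and $f^*=0$. At a feasible point $x_{n-1}\ge0$. Lowering $x_n$ towards $0$ decreases $f$ at rate at least $1$, and $f\le0$ when $x_n=0$. So a solution is reached after a move of length at most $f(x)$. Thus (WS) holds with $\alpha=1$.

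For small $t>0$, consider the feasible point

$$x_i=t^{d^{i-1}}\quad(i<n),\qquad x_n=t^{M/d}+t^{2M}.$$

Here $g=t^{2M}$ and $f\ge t^M$. Since $f$ is Lipschitz near the origin, $\operatorname{dist}(x,S^*)\ge c\,t^M$ for some $c>0$.

Give the constraint $-g^2\le0$ the multiplier $\mu=(1+d\,x_n^{d-1})/(2g)$. With $e_i$ the coordinate vectors,

$$\nabla f-2\mu g\nabla g=d\,r\,x_n^{d-1}x_{n-1}^{r-1}e_{n-1}.$$

The constraints $x_i^d-x_{i+1}\le0$ are active and have gradients $d\,x_i^{d-1}e_i-e_{i+1}$. Positive multipliers on them cancel the components $e_{n-1},\dots,e_2$ in turn. Taking all other multipliers to be zero, we get

$$u=M\,x_n^{d-1}t^{M/d-1}e_1=O(t^{M-1}),\qquad w=\mu g^2=O(t^{2M}).$$

By (3.1), $\varphi=O(t^{2M-2})$. So (4.1) fails with any exponent larger than $\frac12+\frac1{2(M-1)}$. Note that $M\ge d^n/3$.

**Example 4.2** (the exponent in (4.2)). Minimize $x_n^d$ subject to $-x_1\le0$ and $x_i^d-x_{i+1}\le0$ for $i<n$. Then $S^*=\{0\}$. At the point $x_i=t^{d^{i-1}}$, $t>0$, the same cancellation gives $u=d^nt^{d^n-1}e_1$ and $w=0$. Hence $\varphi=O(t^{2d^n-2})$, while $\operatorname{dist}(x,S^*)\ge t$. No exponent larger than $1/(2d^n-2)$ is possible. For $n\le2$ we have $N=d^n$ here, so (4.2) is exact.

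**Example 4.3** (the constant in Theorem 4.3). Minimize $x_1$ subject to

$$x_{i+1}-x_i^d\le0\ \ (i<n),\qquad-x_n^d\le0,\qquad x\ge0,\qquad x_1\le\tfrac12.$$

On $S$ we have $\|x\|\le2x_1$. So $S^*=\{0\}$, and (WS) holds with $\alpha=1/2$. At $x_i=t^{d^{i-1}}$, with $t>0$ small, give the first $n$ constraints the multipliers $\lambda_i=\prod_{j\le i}(d\,x_j^{d-1})^{-1}$. Then $u=0$ and $w=t/d^n$. Therefore

$$f-f^*\ge d^n\varphi,\qquad\alpha\operatorname{dist}(x,S^*)\ge\tfrac12d^n\varphi.$$

**Example 4.4** (smoothness is not enough). Minimize $x\in\mathbb R$ subject to $-x\le0$ and $c(x)\le0$, where $c(x)=-\exp(-\exp(x^{-2}))$ and $c(0)=0$. The data are $C^\infty$, and (WS) holds with $S^*=\{0\}$. For $x>0$, the multiplier $-1/c'(x)$ gives $u=0$ and

$$\varphi\le\tfrac12x^3\exp(-x^{-2}).$$

So no error bound with a positive exponent holds.

## 5 Convergence

Let $x^k\in S$, let $B_k$ satisfy (A), and write $\varphi_k=\varphi(x^k,B_k)$.

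**Theorem 5.1.** Let $(CP)$ be a polynomial program. Suppose that $\{x^k\}$ lies in a compact set $K\subset S$ whose asymptotic K–T points are all optimal. If $\varphi_k\to0$, then

$$\operatorname{dist}(x^k,S^*)=O\big(\varphi_k^{1/(2N-2)}\big)\to0.$$

Under (WS), $\operatorname{dist}(x^k,S^*)=O(\varphi_k^\tau)$.

*Proof.* This is the last assertion of Theorem 4.2. ∎

For sequences satisfying descent conditions, the usual Łojasiewicz argument [22] now gives an explicit rate.

**Theorem 5.2.** Let $(CP)$ be a polynomial program and let $\{x^k\}$ be bounded. Suppose that, for some $\sigma,\beta>0$ and all $k$,

$$f(x^{k+1})\le f(x^k)-\sigma\varphi_k,\qquad\|x^{k+1}-x^k\|\le\beta\varphi_k^{1/2}.$$

Then $x^k$ converges to an asymptotic K–T point $\bar x$. The gap $f(x^k)-f(\bar x)$ is $O(k^{-N/(N-2)})$ if $N>2$, and decreases geometrically if $N=2$. If $\bar x\in S^*$ and (WS) holds, the same rate bounds $\operatorname{dist}(x^k,S^*)$.

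*Proof.* Let $\bar f=\lim f(x^k)$ and $\Delta_k=f(x^k)-\bar f$. If some $\Delta_k=0$, then the sequence is constant and $\varphi_k=0$ from that index on. So assume that all $\Delta_k>0$.

The set of accumulation points is compact, and $f=\bar f$ on it. Corollary 3.1 and a finite covering give $c>0$ with $\varphi_k\ge c\,\Delta_k^{2-2/N}$ for large $k$. Thus

$$\Delta_k-\Delta_{k+1}\ge\sigma c\,\Delta_k^{2-2/N}.$$

For $N=2$ this is geometric decrease. For $N>2$, put $\theta=1-2/N$. Convexity of $s\mapsto s^{-\theta}$ gives $\Delta_{k+1}^{-\theta}-\Delta_k^{-\theta}\ge\theta\sigma c$, which yields the stated rate.

By concavity of $s\mapsto s^{1/N}$, for large $k$,

$$\Delta_k^{1/N}-\Delta_{k+1}^{1/N}\ge\frac\sigma N\Delta_k^{1/N-1}\varphi_k\ge\frac{\sigma\sqrt c}N\varphi_k^{1/2}.$$

Hence $\sum_k\varphi_k^{1/2}<\infty$, and $x^k$ converges. Its limit is an asymptotic K–T point, since $\varphi(x^k,\lambda_{\max}I)\le\varphi_k\to0$. The last assertion follows from (WS). ∎

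Finally, the necessary condition in [1, Theorem 5.2] needs neither convexity nor Lipschitz gradients.

**Theorem 5.3.** Let the data be continuously differentiable, and let the eigenvalues of all $B_k$ be at least $\lambda_{\min}>0$. If $x^k$ converges to a K–T point $x^*$, then $\varphi_k\to0$.

*Proof.* Let $\lambda^*$ be a multiplier at $x^*$. By (3.1) and continuity,

$$0\le\varphi_k\le\frac{\|u(x^k,\lambda^*)\|^2}{2\lambda_{\min}}+w(x^k,\lambda^*)\to0.\qquad∎$$

## References

[1] The source paper, on merit functions, a local error bound and convergence in the SQP method. Its title and authors were omitted from the available copy.

[2] K. Taji and M. Fukushima, A new merit function and a successive quadratic programming algorithm for variational inequality problems, *SIAM J. Optim.* 6 (1996).

[3] J. V. Burke and M. C. Ferris, Weak sharp minima in mathematical programming, *SIAM J. Control Optim.* 31 (1993).

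[4] C. Wang, J. Zhang and W. Zhao, Two error bounds for constrained optimization problems and their applications, *Appl. Math. Optim.* 57 (2008).

[5] D. Drusvyatskiy and A. S. Lewis, Error bounds, quadratic growth, and linear convergence of proximal methods, *Math. Oper. Res.* 43 (2018).

[6] J. Bolte and E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, *Math. Oper. Res.* 41 (2016).

[7] B. V. Dinh and T.-S. Pham, Error bounds of regularized gap functions for polynomial variational inequalities, arXiv:2003.10327.

[8] J. Kollár, An effective Łojasiewicz inequality for real polynomials, *Period. Math. Hungar.* 38 (1999).

[9] D. D'Acunto and K. Kurdyka, Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials, *Ann. Polon. Math.* 87 (2005).

[10] G. Li, B. S. Mordukhovich and T.-S. Pham, New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors, *Math. Program.* 153 (2015).

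[11] S. Basu and A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications, arXiv:2211.10034.

[12] M. Yi, G. Li and T. K. Pong, Error bound for convex inequality systems via error-bound residual functions, arXiv:2612.36997.

[13] M. Lejeune-Jalabert and B. Teissier, Clôture intégrale des idéaux et équisingularité, *Ann. Fac. Sci. Toulouse Math.* 17 (2008).

[14] L. Ein and R. Lazarsfeld, A geometric effective Nullstellensatz, *Invent. Math.* 137 (1999).

[15] M. Kashiwara and T. Kawai, On holonomic systems for $\prod_l(f_l+\sqrt{-1}\,0)^{\lambda_l}$, *Publ. RIMS* 15 (1979).

[16] J. Bochnak and S. Łojasiewicz, A converse of the Kuiper–Kuo theorem, in *Lecture Notes in Math.* 192, Springer, 1971.

[17] R. Andreani, J. M. Martínez and B. F. Svaiter, A new sequential optimality condition for constrained optimization and algorithmic consequences, *SIAM J. Optim.* 20 (2010).

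[18] J. Milnor, *Singular Points of Complex Hypersurfaces*, Princeton University Press, 1968.

[19] S. Łojasiewicz, *Introduction to Complex Analytic Geometry*, Birkhäuser, 1991.

[20] A. Morgan and A. Sommese, A homotopy for solving general polynomial systems that respects m-homogeneous structures, *Appl. Math. Comput.* 24 (1987).

[21] Yu. Nesterov, Gradient methods for minimizing composite functions, *Math. Program.* 140 (2013).

[22] H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.* 116 (2009).
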